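# From Value Error to Revenue Loss: A Guarantee for Randomized Linear Programming Bid Prices

Claude

*Autonomous unpublished manuscript*

*The randomized linear programming (RLP) method uses the gradient of the expected perfect information (PI) revenue as a vector of bid prices. We bound its revenue loss in terms of the error of the PI revenue as an approximation of the value function. The version we study re-solves at each request and adds a small Laplace perturbation to the capacities in each simulated program. Demand totals are random, and requests arrive according to booking curves.*

*Let Γ be the largest expected PI error along the path of the control. Suppose the totals are independent and the booking densities are within a fixed factor of one another. With enough samples, the regret of RLP then lies between Γ and a polylogarithmic multiple of the sum of Γ and a term linear in the number of legs. For Poisson demand, the multiple is the squared logarithm of the demand per leg, whatever the network and fares. Arbitrarily correlated totals and arbitrary curves are covered at a cost polynomial in the number of classes. For independent, identically distributed requests with bounded fares and usage, RLP therefore nearly attains, for every request distribution, the best possible worst-case regret over capacities and horizons. No nondegeneracy assumption is used.*

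The RLP method of TALLURI AND VAN RYZIN (1999) prices the legs of a network by simulating future demand, solving an allocation problem for each outcome, and averaging the dual prices. The case for it is indirect. The average estimates the gradient of the expected PI revenue, and that revenue is thought to be close to the value function. But close functions can have very different gradients, and a control makes many decisions whose errors add up. This paper supplies the missing step from an accurate approximation to a good control.

## 1. INTRODUCTION AND OVERVIEW

A network has $m$ legs with capacities $x\ge 0$, and there are $n$ classes of request. Class $j$ pays a fare $r_j\in(0,\bar r]$ and uses a vector $A_j\ge0$ of capacity. The nonzero entries of $A_j$ are at least one, and $\|A_j\|_1\le L$, where $L\ge1$. For ordinary itineraries, $A_j$ is an incidence vector and $L$ is the largest number of legs in an itinerary. We write $B=6L\bar r$, $s^\pm=\max\{\pm s,0\}$, and $e_j$ for the $j$th unit vector.

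Demand follows the two-step model in the experiments of Talluri and van Ryzin (1999). First, a vector $Y$ of integer totals is drawn from a known joint distribution. Then each class $j$ request receives an independent arrival time in $[0,1]$, with density $f_j$ and distribution function $F_j$ (the booking curve). We measure volume by $T=(E|Y|^2)^{1/2}<\infty$, where $|Y|=\sum_jY_j$. The seller sees arrivals but does not see $Y$.

Let $M(t)$ count the arrivals by time $t$, and let $Y(t)=Y-M(t)$ be the demand to come. For capacity $z\ge0$ and demand $D$, define
$$v(z,D)=\max\{r^{\mathrm T}y: Ay\le z,\ 0\le y\le D\}. \tag{1}$$
Given the history at time $t$, let $J_t^{\rm PI}(z)$ be the conditional expectation of $v(z,Y(t))$, and let $J_t(z)$ be the optimal expected revenue to go. The *PI error* is
$$W_t(z)=J_t^{\rm PI}(z)-J_t(z)\ge0.$$
It is also the smallest regret against hindsight that any policy can achieve from that state.

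### 1.1 The Perturbed RLP Method

By duality,
$$v(z,D)=\min_{\mu\in[0,6\bar r]^m}\Big\{\mu^{\mathrm T}z+\sum_jD_j(r_j-\mu^{\mathrm T}A_j)^+\Big\}. \tag{2}$$
The upper limit on $\mu$ is harmless for $z\ge0$, since lowering a larger price to $\bar r$ does not increase the objective. We use Eq. 2 to define $v$ for all real $z$. This function is concave in $z$, and every minimizer is a supergradient. Hence the minimizer $\mu(z,D)$ is unique for almost every $z$. Note that $|r_j-\mu^{\mathrm T}A_j|\le B$.

Let $\xi$ have $m$ independent components with density $e^{-|s|/L}/(2L)$. Suppose a class $j$ request arrives when the remaining capacity is $z$. The method draws $N$ independent samples $D^1,\dots,D^N$ of the demand to come, conditional on all requests seen, including this one. It also draws independent copies $\xi^1,\dots,\xi^N$ of $\xi$ and forms
$$\bar\mu=\frac1N\sum_{i=1}^N\mu(z+\xi^i,D^i). \tag{3}$$
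The request is accepted if it fits and $r_j>\bar\mu^{\mathrm T}A_j$. We allow $N=\infty$, meaning exact expectations. For independent Poisson totals, the forecast does not depend on the request, so the prices can be posted in advance.

From now on, RLP refers to this control. Let $X_t$ be its remaining capacity at time $t$, and define
$$R=J_0^{\rm PI}(x)-E[\text{RLP revenue}],\qquad \Gamma=\sup_t EW_t(X_t).$$
The regret $R$ is an upper bound on the loss against the optimal policy. Any uniform bound on the PI error is a bound on $\Gamma$.

### 1.2 Results and Earlier Work

Our main result, Theorem 1, has the form
$$\Gamma\le R\le\Lambda\,(\Gamma+Bm)+9BT/N. \tag{4}$$
Suppose the booking densities are within a fixed factor of one another, and let $\ell=\log(8+T/m)$. Then $\Lambda$ is of order

- $\ell^2$ for independent Poisson totals;
- $\ell^2(\ell+\log n)$ for independent totals with any distributions;
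- $n\ell(\ell+\log n)$ for any joint distribution.

Booking curves of $d$ unrelated shapes cost a further factor $d^2$ and further logarithms. The sampling term is at most $9Bm$ once $N$ reaches $T/m$, the demand per leg. Thus, up to the stated factors and additive terms, RLP performs well exactly when the PI approximation is accurate at the states it visits.

TOPALOGLU (2009) proved that RLP is asymptotically optimal on the fluid scale. Finer guarantees have been obtained for other policies. BUMPENSANTI AND WANG (2020) and VERA AND BANERJEE (2021) obtain bounded regret with finitely many classes. JIANG, MA, AND ZHANG (2022), CHEN AND WANG (2025), and ZHANG (2026) obtain logarithmic or power rates for particular families of continuous distributions. For general correlations, CETIN, CHEN, AND GOLDBERG (2025) use nested simulation to achieve a loss of any fixed fraction of the horizon.

The closest work is that of BESBES, KANORIA, AND KUMAR (2022). They ask for a single algorithm that is near-optimal regardless of the request distribution, and they note that RLP lacked a regret guarantee. They show that a finite-difference relative of RLP inherits the guarantee of a reference policy whose one-step losses are controlled in every period. MERCIER AND VAN HENTENRYCK (2007) likewise bound the loss of hindsight optimization by a sum of one-step gaps. The standard way to pass from a value error to such a sum multiplies the error by the horizon (SINGH AND YEE, 1994).

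Our contribution is to show that the one-step losses are much smaller than the PI error itself. If the sampled duals disagree about a request, the next stretch of arrivals cannot settle the disagreement. The optimal policy must therefore pay for it on every similar request in that stretch, and all these payments come out of a single PI error.

We borrow three ideas. The telescoping of regret is the compensated coupling of Vera and Banerjee (2021). Exponential-tailed noise is used for multiplicative stability as in KALAI AND VEMPALA (2005). The lower bound on the optimal policy's errors is Le Cam's two-point argument, combined with known contraction inequalities for relative entropy.

Section 2 proves Theorem 1. Section 3 treats the model with one request per period and gives an explicit rate for highly variable demand. Section 4 gives two examples that limit what can be expected, and Section 5 concludes.

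## 2. PROPERTIES OF THE RLP CONTROL

We describe the booking curves by two numbers.

CONDITION 1. *There are probability densities $\phi_1,\dots,\phi_d$, a number $\kappa\ge1$, and a partition of the classes into $d$ groups such that $\phi_c/\kappa\le f_j\le\kappa\phi_c$ for each class $j$ in group $c$.*

The condition always holds with $d=n$ and $\kappa=1$. Let $\Phi_c$ be the distribution function of $\phi_c$. Set
$$\varepsilon=\begin{cases}(8+T/m)^{-1},&d=1,\\(8+T)^{-2},&d\ge2,\end{cases}\qquad \ell=\log\frac1\varepsilon,\qquad \ell_n=\ell+\log n,$$
so that $\ell\ge2$. Finally, set
$$K=\begin{cases}\ell&\text{for independent Poisson totals},\\ \ell\,\ell_n&\text{for independent totals},\\ n\,\ell_n&\text{for arbitrary totals}.\end{cases}$$
We reach Theorem 1 through five lemmas.

### 2.1 The Cost of a Decision

The first two lemmas do not use the arrival model. In them, $D$ may be any finite list of requests $(a,r)$ obeying the bounds of Section 1, with the sum in Eq. 2 taken over the list.

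Shifting $\xi$ by a usage vector $a$ changes its density by a factor of at most $e$. Therefore, for any function $w\ge0$,
$$e^{-1}Ew(\xi)\le Ew(\xi-a)\le e\,Ew(\xi). \tag{5}$$

LEMMA 1. *Fix $z\ge0$ and a request $(a,r)$. Let $D$ be random and independent of $\xi$, and let $D'$ be $D$ with this request added. Let $I\in\{0,1\}$ be the RLP decision computed from $N$ independent copies of $(\xi,D)$. With $\tilde Z=r-a^{\mathrm T}\mu(z+\xi,D')$,*
$$E\big[v(z+\xi,D')-Ir-v(z-Ia+\xi,D)\big]\le15\min\{E\tilde Z^+,E\tilde Z^-\}+9B/N.$$

*Proof.* Write $c=z+\xi$, $Z(c)=r-a^{\mathrm T}\mu(c,D)$, $p_\pm=EZ(c)^\pm$, and $p=\min\{p_+,p_-\}$. Substituting $\mu(c,D)$ and then $\mu(c-a,D)$ into Eq. 2 for $v(c,D')$ gives
$$v(c,D')\le v(c,D)+Z(c)^+,\qquad v(c,D')\le r+v(c-a,D)+Z(c-a)^-. \tag{6}$$
By Eq. 5, the expectation in the lemma is at most
$$e\,\big[p_+P(I=0)+p_-P(I=1)\big].$$

Suppose the request does not fit. Then $z_i<a_i\le L$ for some $i$, so $P(c_i<0)\ge1/(2e)>1/6$. On this event, $\mu_i(c,D)=6\bar r$. Since $a_i\ge1$, we get $EZ(c)<0$, and the bracket equals $p_+=p$.

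Suppose the request fits, and let $\Delta=|p_+-p_-|$. The bracket is $p$ plus $\Delta$ times the probability of taking the costlier decision. If $\Delta\le p$, this is at most $2p$. If $\Delta>p$, then $EZ(c)^2\le B(p_++p_-)\le3B\Delta$. The costlier decision requires the sample mean of $Z$ to be at least $\Delta$ from its expectation. By Chebyshev's inequality, this has probability at most $3B/(N\Delta)$. In all cases, the bracket is at most $2p+3B/N$.

It remains to compare $Z$ with $\tilde Z$. The objective in Eq. 2 for $(c,D')$ is the maximum of two functions: the objective for $(c,D)$, and $r$ plus the objective for $(c-a,D)$. If $Z(c)\le0$, the minimizer of the first minimizes the maximum. If $Z(c-a)\ge0$, the minimizer of the second does. By almost sure uniqueness,
$$\tilde Z^-\ge Z(c)^-,\qquad \tilde Z^+\ge Z(c-a)^+.$$
Eq. 5 now gives $p\le e\min\{E\tilde Z^+,E\tilde Z^-\}$. Finally, $2e^2<15$ and $3e<9$. □

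The next lemma shows that every policy pays for its disagreements with the perturbed duals.

LEMMA 2. *Let $D$ be a random list of requests $(a_i,r_i)$, with decisions $I_i\in\{0,1\}$ satisfying $\sum_iI_ia_i\le z$. Let $\xi$ be independent of these, and let $\tilde Z_i=r_i-a_i^{\mathrm T}\mu(z+\xi,D)$. Then*
$$E\sum_i\big[\tilde Z_i^+(1-I_i)+\tilde Z_i^-I_i\big]\le Ev(z,D)-E\sum_ir_iI_i+Bm/2.$$

*Proof.* Let $\mu=\mu(z+\xi,D)$. The sum on the left is $\sum_i(\tilde Z_i^+-I_i\tilde Z_i)$, which by Eq. 2 equals
$$v(z+\xi,D)-\sum_ir_iI_i-\mu^{\mathrm T}\Big(z-\sum_iI_ia_i\Big)-\mu^{\mathrm T}\xi.$$
The vector in parentheses is nonnegative. Concavity gives $Ev(z+\xi,D)\le Ev(z,D)$. Since $E\xi_i^-=L/2$, we have $-E\mu^{\mathrm T}\xi\le Bm/2$. □

We return to booking curves. Let $\mathcal F_t$ be the history, including the control's past samples, and put
$$h_j(t)=\frac{f_j(t)}{1-F_j(t)},\qquad \lambda_j(t)=E[Y_j(t)\mid\mathcal F_t].$$
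Given $Y$ and the history, each outstanding class $j$ request arrives at rate $h_j(t)$. Given the history alone, class $j$ therefore arrives at rate $h_j\lambda_j$. After such an arrival, the demand to come has the law $\nu_{t,j}$ defined by
$$\lambda_j(t)\,\nu_{t,j}(D)=(D_j+1)\,P(Y(t)=D+e_j\mid\mathcal F_t). \tag{7}$$
Classes with $\lambda_j(t)=0$ are omitted from sums. Note that $h_jE\lambda_j=f_jEY_j$. Define
$$w_j^\pm(D)=E_\xi\big[(r_j-A_j^{\mathrm T}\mu(X_t+\xi,D+e_j))^\pm\big],\qquad g_j(t)=\min_\pm E_{\nu_{t,j}}w_j^\pm.$$
These quantities lie in $[0,B]$.

Take one more independent copy of $\xi$, and sum the bracketed expression in the statement of Lemma 1 over all arrivals. The sum telescopes to
$$v(x+\xi,Y)-\text{RLP revenue}-v(X_1+\xi,0).$$
By Eq. 2, $v(\cdot,0)\le0$ and $Ev(x+\xi,Y)\ge J_0^{\rm PI}(x)-Bm/2$. Applying Lemma 1 at each arrival yields
$$R\le\frac{Bm}2+\frac{9BT}N+15\sum_j\int_0^1h_jE[\lambda_jg_j]\,dt. \tag{8}$$

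### 2.2 What a Short Interval Can Reveal

Write KL for relative entropy, TV for total variation distance, and $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Recall that $H$ is a metric, that $H^2$ is subadditive over products, and that
$$H^2/2\le{\rm TV}\le H,\qquad H^2\le{\rm KL},\qquad {\rm TV}\le\sqrt{{\rm KL}/2}.$$
We also use two published results.

1. The total variation distance between the binomial$(k,\rho)$ and Poisson$(k\rho)$ laws is at most $\rho$ (BARBOUR AND HALL, 1984).
2. If any two rows of a finite stochastic matrix $\mathsf S$ satisfy $H^2\le\eta$, then ${\rm KL}(P\mathsf S\|Q\mathsf S)\le\eta\,{\rm KL}(P\|Q)$ for all $P$ and $Q$ (ORDENTLICH AND POLYANSKIY, 2022).

LEMMA 3. *Let $M$ be binomial$(y,p)$, $D=y-M$, and $q=1-p$. With probability at least $1-2\varepsilon/n$,*
$$(\sqrt{pD}-\sqrt{qM})^2\le(\sqrt M-\sqrt{yp})^2+(\sqrt D-\sqrt{yq})^2\le\ell_n. \tag{9}$$

*Proof.* The first inequality is Cauchy–Schwarz. For $y>0$, the middle expression is $y$ times the $H^2$ between Bernoulli$(M/y)$ and Bernoulli$(p)$. It is therefore at most $y$ times their relative entropy. By Chernoff's bound, that quantity exceeds $\ell_n$ with probability at most $2e^{-\ell_n}$. □

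At time $t$, let $\mathcal T$ be the set of vectors $D$ with
$$\Big(\sqrt{F_k(t)D_k}-\sqrt{(1-F_k(t))M_k(t)}\Big)^2\le\ell_n\quad\text{for all }k.$$
In the Poisson case, let $\mathcal T$ instead contain all vectors. Put $\beta_j(t)=\nu_{t,j}(\mathcal T^c)$.

To bound $\beta_j$, condition on $Y$ and tag one class $j$ request. It is outstanding at $t$ with probability $1-F_j(t)$. Independently, the other requests are split binomially between past and future. Eq. 7 and Lemma 3 thus give
$$h_jE[\lambda_j\beta_j]\le2\varepsilon f_jEY_j. \tag{10}$$

Now set $\delta=1/(128K)$. Fix $t<t'$ and a set of *watched* classes, each of which satisfies
$$0<F_k(t)<1,\qquad F_k(t')-F_k(t)\le\delta F_k(t)(1-F_k(t)). \tag{11}$$
An outstanding class $k$ request arrives by $t'$ with probability
$$\rho_k=\frac{F_k(t')-F_k(t)}{1-F_k(t)}.$$

LEMMA 4. *Condition on $\mathcal F_t$. Draw $D$ from $\nu_{t,j}$, and give its requests independent arrival times from their booking curves conditioned to exceed $t$. Let $\Pi$ record the times and classes of the watched arrivals in $(t,t']$. For every function $\psi$ with values in $[0,1]$,*
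$$E\big[w_j^+(D)(1-\psi(\Pi))+w_j^-(D)\psi(\Pi)\big]\ge\tfrac12\big(g_j-B(\varepsilon+\beta_j)\big).$$

*Proof.* Let $m_\pm=E[w_j^\pm(D)\mathbf 1\{D\in\mathcal T\}]$, so that $m_\pm\ge g_j-B\beta_j$. If either is below $\varepsilon B$, there is nothing to prove.

Otherwise, let $\nu$ be $\nu_{t,j}$ conditioned on $\mathcal T$, and let $\nu^\pm$ be the probability laws proportional to $w_j^\pm\nu$. Their densities relative to $\nu$ are at most $1/\varepsilon$, so ${\rm KL}(\nu^\pm\|\nu)\le\ell$. Let $Q$ and $Q^\pm$ be the corresponding laws of $\Pi$. The expectation in the lemma is at least
$$\min\{m_+,m_-\}\,\big(1-{\rm TV}(Q^+,Q^-)\big).$$
It therefore suffices to show ${\rm TV}(Q^+,Q^-)\le1/2$. This holds in particular if ${\rm KL}(Q^\pm\|Q)\le1/8$.

Let $O_k$ be the number of class $k$ arrivals in $\Pi$. Given $O$, the law of $\Pi$ does not depend on $D$, so we may work with $O$.

*Poisson totals.* Here $\nu$ is a product of Poisson laws, and we use the contraction of relative entropy under thinning (see YU, 2009). Deal the requests of $D$ independently and uniformly into $b=\lceil8\ell\rceil$ piles. The piles are independent under $\nu$ and identically distributed under each of the three laws. Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. The first pile therefore has relative entropy at most $\ell/b\le1/8$.

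Since $\rho_k\le\delta\le1/b$, we can generate $O$ by keeping each watched class $k$ request in that pile with probability $b\rho_k$. This cannot increase relative entropy.

*An estimate for the other two cases.* Let $k$ be watched and let $D,D'\in\mathcal T$. Then
$$|\sqrt{D_k}-\sqrt{D_k'}|\le2\sqrt{\ell_n/F_k(t)},\qquad \rho_k\le\delta F_k(t).$$
Poisson laws with means $u$ and $u'$ have $H\le|\sqrt u-\sqrt{u'}|$. Passing through Poisson laws, the binomial laws of $O_k$ given $D$ and given $D'$ satisfy
$$H\le2\sqrt{2\delta}+2\sqrt{\delta\ell_n}\le4\sqrt{\delta\ell_n}.$$
Thus $H^2\le\eta:=16\delta\ell_n$.

*Arbitrary totals.* Here $n\eta=1/8$. The laws of $O$ given any two vectors in $\mathcal T$ are products, so their total variation distance is at most $\sqrt{n\eta}<1/2$. The same bound holds for any two mixtures of these laws.

*Independent totals.* Here $\eta=1/(8\ell)$. The law $\nu_{t,j}$ is a product and $\mathcal T$ is a product set, so $\nu$ is a product of laws $\nu_k$. For watched $k$, the support of $\nu_k$ is finite. Taking conditional laws and expectations under $\nu^\pm$,
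$$\begin{aligned}{\rm KL}(Q^\pm\|Q)&\le\eta\sum_kE\,{\rm KL}\big({\rm Law}(D_k\mid O_1,\dots,O_{k-1})\,\|\,\nu_k\big)\\&\le\eta\sum_kE\,{\rm KL}\big({\rm Law}(D_k\mid D_1,\dots,D_{k-1})\,\|\,\nu_k\big)\\&=\eta\,{\rm KL}(\nu^\pm\|\nu)\le1/8.\end{aligned}$$
The first line uses the chain rule and result 2 above. The second uses convexity, since $O_1,\dots,O_{k-1}$ are generated from $D_1,\dots,D_{k-1}$ with independent noise. (This tensorization property goes back to AHLSWEDE AND GÁCS, 1976.) □

### 2.3 Proof of the Loss Bound

In the setting of Lemma 4, let $\gamma_j(t)$ be the probability that some unwatched request of $D$ arrives in $(t,t']$.

LEMMA 5. *Almost surely,*
$$\sum_j\lambda_j\rho_j\big(g_j-B(\varepsilon+\beta_j+2\gamma_j)\big)^+\le2W_t(X_t)+Bm.$$

*Proof.* Condition on $\mathcal F_t$, and run any feasible nonanticipating policy from $(t,X_t)$. Apply Lemma 2 to the demand $Y(t)$, keeping only the terms for requests that arrive by $t'$. By tagging a request and using Eq. 7, we find that class $j$ contributes
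$$\lambda_j\int_t^{t'}\frac{f_j(s)}{1-F_j(t)}\,E\big[w_j^+(D)(1-\psi_s)+w_j^-(D)\psi_s\big]\,ds.$$
Here $D\sim\nu_{t,j}$ consists of the untagged requests. The quantity $\psi_s$ is the probability that the policy accepts the tagged request at time $s$, given the arrivals from $D$ in $(t,s)$.

Evaluate $\psi_s$ instead on the record with the unwatched arrivals deleted. This changes the inner expectation by at most $B\gamma_j$ and makes $\psi_s$ a function of $\Pi$. The contribution is nonnegative, so by Lemma 4 it is at least
$$\tfrac12\lambda_j\rho_j\big(g_j-B(\varepsilon+\beta_j+2\gamma_j)\big)^+.$$
Sum over $j$, and let the policy's expected revenue approach $J_t(X_t)$. □

THEOREM 1. *In the model of Section 1, suppose Condition 1 holds. Then the perturbed RLP control satisfies*
$$\Gamma\le R\le\Lambda(\Gamma+Bm)+9BT/N,\qquad \Lambda=\begin{cases}C\kappa^5K\ell,&d=1,\\C\kappa^5Kd^2\ell^2,&d\ge2,\end{cases}$$
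*where $C$ is an absolute constant.*

*Proof.* For each $t$, $v(x,Y)$ is at least the revenue earned by time $t$ plus $v(X_t,Y(t))$. The conditional expected RLP revenue after $t$ is at most $J_t(X_t)$. Hence $R\ge EW_t(X_t)$, which is the lower bound.

For the upper bound, let $\delta'=\delta/\kappa^3$ and $\Delta_c(t)=\Phi_c(t')-\Phi_c(t)$. By Condition 1, all classes in group $c$ satisfy Eq. 11 when
$$0<\Phi_c(t)<1,\qquad \Delta_c(t)\le\delta'\Phi_c(t)(1-\Phi_c(t)). \tag{12}$$
We shall choose $t'$ as a function of $t$, along with sets $U_c$ of times whose complements have $\phi_c$-mass at most $2\varepsilon$. The aim is to bound
$$G=\sum_c\int_{U_c}\frac{\phi_c(t)}{\Delta_c(t)}\,dt.$$

*Case $d=1$.* Let $U_1=\{t:\varepsilon\le\Phi_1(t)\le1-\varepsilon\}$. For $t\in U_1$, take the first $t'$ that gives equality in Eq. 12, and watch every class. Then $\gamma_j=0$ and
$$G=\frac1{\delta'}\int_\varepsilon^{1-\varepsilon}\frac{du}{u(1-u)}\le\frac{2\ell}{\delta'}.$$

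*Case $d\ge2$.* For each $c$, mark a sequence of times at which $\Phi_c$ runs from $\varepsilon$ to $1-\varepsilon$. Space them so that $\log(\Phi_c/(1-\Phi_c))$ rises by at most $\delta'/2$ between marks. This takes at most $4\ell/\delta'+2$ marks. Eq. 12 holds for $t<t'$ between consecutive marks, because $e^{\delta'/2}-1\le\delta'$.

The marks of all groups cut $[0,1]$ into $O(d\ell/\delta')$ cells. Let $t'$ be the right end of the cell containing $t$. Watch group $c$ if this cell lies between its first and last marks. For an unwatched group, the cell has $\phi_c$-mass at most $\varepsilon$. Tagging a request as in Eq. 10 and taking a union bound over the others gives
$$h_jE[\lambda_j\gamma_j]\le\kappa\varepsilon f_jE\big[Y_j|Y|\big]. \tag{13}$$
Let $U_c$ contain the times at which $\Delta_c(t)$ exceeds $\varepsilon$ times the $\phi_c$-mass of the cell. Its complement has mass at most $\varepsilon$. Each cell contributes at most $\int_\varepsilon^1du/u=\ell$ to the integral for group $c$. Hence $G=O(d^2\ell^2/\delta')$.

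*Conclusion.* In both cases, for $t\in U_c$ and $j$ in group $c$,
$$\frac{h_j}{\rho_j}=\frac{f_j(t)}{F_j(t')-F_j(t)}\le\kappa^2\frac{\phi_c(t)}{\Delta_c(t)}.$$
Taking expectations in Lemma 5, with sums over group $c$, we obtain
$$\sum_jh_jE[\lambda_jg_j]\le\kappa^2\frac{\phi_c}{\Delta_c}(2\Gamma+Bm)+B\sum_jh_jE[\lambda_j(\varepsilon+\beta_j+2\gamma_j)].$$
Outside $U_c$, use $g_j\le B$. Integrating, summing over groups, and applying Eqs. 10 and 13 gives
$$\sum_j\int_0^1h_jE[\lambda_jg_j]\,dt\le\kappa^2G(2\Gamma+Bm)+(3+2\kappa)\varepsilon BT+2\kappa\varepsilon BT^2\,\mathbf 1\{d\ge2\}.$$
Our choice of $\varepsilon$ makes the last two terms at most $7\kappa Bm$ together. Substituting into Eq. 8, with $1/\delta'=128\kappa^3K$, completes the proof. □

## 3. SOME FURTHER RESULTS

### 3.1 One Request per Period

Much of the literature uses a discrete-time model with $T$ periods. Each period brings one request $\theta=(a,r)$, drawn independently from a fixed distribution. We allow any distribution, discrete or not, that obeys the bounds on fares and usage in Section 1. Let $R_k(z)$ and $W_k(z)$ be the regrets of RLP and of the optimal policy, with $k$ periods and capacity $z$.

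THEOREM 2. *In this model, let $N\ge T/m$ and $\ell=\log(8+T/m)$. There is an absolute constant $C$ such that, for every request distribution and every $x\ge0$,*
$$R_T(x)\le C\ell^2\Big(\max_{k\le T}\ \sup_{0\le z\le x}W_k(z)+Bm\Big).$$

*Proof.* Let $\varepsilon=e^{-\ell}$ and $b=\lceil8\ell\rceil$, and fix $k$ and $z$. For a request $\theta=(a,r)$ and a list $D$ of $k-1$ others, let $w_\theta^\pm(D)$ be the expectation over $\xi$ of $\tilde Z^\pm$ in Lemma 1. Set $g(\theta)=\min_\pm E_Dw_\theta^\pm(D)$.

Apply Lemma 2 to the optimal policy, and consider its $i$th request, where $i\le\lceil k/b\rceil$. Condition on this request being $\theta$, and suppose $g(\theta)\ge\varepsilon B$. Reweighting the law of the other $k-1$ requests by $w_\theta^\pm$ gives two exchangeable laws. Each has relative entropy at most $\ell$ with respect to the product law.

These other requests contain $b$ disjoint blocks of size $i-1$. As in the Poisson case of Lemma 4, the block the policy has seen has relative entropy at most $1/8$ under either law. The two laws of that block are therefore within total variation $1/2$. So the $i$th term in Lemma 2 has conditional expectation at least $(g(\theta)-\varepsilon B)/2$. This is trivially true as well when $g(\theta)<\varepsilon B$. Summing over $i$,
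$$Eg(\theta)\le\varepsilon B+\frac bk\big(2W_k(z)+Bm\big).$$

Now telescope as in Eq. 8. Use this bound for $k>\varepsilon T$ and the bound $g\le B$ for smaller $k$. The result follows from $\varepsilon T\le m$ and $\sum_{\varepsilon T<k\le T}1/k\le1+\ell$. □

Thus, if any policy has a regret bound that holds uniformly over capacities and shorter horizons, RLP has the same bound up to the term $Bm$ and the factor $C\ell^2$. Nothing is required of how that policy works or how its bound was proved. In this worst-case sense, a single bid price control answers the question of Besbes, Kanoria, and Kumar (2022) for accept/reject decisions on networks.

### 3.2 Highly Variable, Correlated Demand

Theorem 1 also reduces the analysis of RLP to that of any convenient policy. We illustrate with arbitrary totals in the model of Section 1.

PROPOSITION 1. *Fix $A$ and $r$, and suppose all classes share one booking curve. Let $N\ge T/m$ and $\ell=\log(8+T/m)$. For any joint distribution of $Y$,*
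$$R\le C'\ell^2\Big(1+\sum_jE\min\{Y_j,\ \ell|Y|/Y_j\}\Big),$$
*where $C'$ depends only on $A$ and $r$, and the minimum is zero if $Y_j=0$.*

*Proof.* By Theorem 1, it suffices to bound $\Gamma$ by a constant times the expression in parentheses. Change time so that the curve is $F(s)=s$.

From $(t,X_t)$, follow the fluid Bayes selector of Vera and Banerjee (2021), with an empirical forecast. At a class $j$ request at time $s$, let $M$ count the earlier requests and $D$ the later ones. Solve Eq. 1 with the current capacity and the demand $\hat D=M(1-s)/s$. Accept if the request fits and the solution has $y_j\ge\hat D_j/2$.

The regret of this policy telescopes into one-step losses, each at most $B$ by Eq. 6. The loss from accepting is zero if some optimum $y'$ for the demand $D+e_j$ has $y_j'\ge1$. The loss from rejecting is zero if some optimum has $y_j'\le D_j$.

Optimal solution sets of a linear program are Lipschitz in the right-hand side (MANGASARIAN AND SHIAU, 1987). So some optimum $y'$ satisfies $\|y'-y\|_\infty\le C_0\|D+e_j-\hat D\|_\infty$, with $C_0$ depending only on $A$. Also, $y_j'\ge1$ implies that the request fits. Hence, for a suitable constant $C_1$ and at every capacity, the loss is zero if
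$$D_j\ge C_1(1+\|D-\hat D\|_\infty). \tag{14}$$

Condition on $Y$ and $s$, and let $\sigma=\ell_n/(s(1-s))$. With probability at least $1-2\varepsilon$, Eq. 9 holds for every class. On that event, both $D/(1-s)$ and $\hat D/(1-s)$ are within $2\sqrt{|Y|\sigma}+\sigma$ of $Y-e_j$ in each component. Since $1/(1-s)\le\sigma$ and $Y_j\le|Y|$, Eq. 14 then holds whenever $Y_j^2\ge C_2|Y|\sigma$, for a large enough constant $C_2$.

The times $s$ that violate this last inequality have measure at most $4C_2\ell_n|Y|/Y_j^2$. Therefore
$$\Gamma\le B\Big(2\varepsilon T+\sum_jE\min\{Y_j,\ 4C_2\ell_n|Y|/Y_j\}\Big),$$
and $\varepsilon T\le m$. □

For example, let $S$ be a scale parameter. Suppose $|Y|=O(S)$ and $P(Y_j=k)=O(1/S)$ uniformly over $k\ge1$, so the totals may have standard deviations comparable to their means. On a fixed network with a common booking curve and $N\ge T/m$, we get $R=O(\log^4S)$. This holds for every capacity and any dependence among the totals.

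## 4. EXAMPLES

Both examples use exact averages ($N=\infty$) and a large integer $S$.

### 4.1 The Error at the Initial State Is Not Enough

Take three legs with capacities $(S,8S,12S)$. Requests arrive in four successive intervals:

1. $S$ requests for leg 1, at fare $1-1/S$.
2. $2S$ requests each for legs $\{1,2\}$ and for legs $\{1,3\}$, at fare 1.
3. Either $0$ or $8S$ requests for leg 3, with equal probability, at fare 2.
4. $20S$ requests for legs $\{2,3\}$, at fare 1.

The two hindsight values are $9S$ and $21S$, with unique duals $(1,1,0)$ and $(1,0,1)$. Consider the policy that accepts the first batch, refuses the second, and then accepts whatever fits. It falls short of hindsight by exactly 1, so $W_0(x)\le1$.

The duals are unchanged if every $|\xi_i|<S/2$, however much of the first batch remains. The RLP price on leg 1 is therefore at least $1-3e^{-S/4}>1-1/S$, and the first batch is refused.

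Suppose RLP then sells $y$ itineraries on $\{1,2\}$ and $y'$ on $\{1,3\}$. Its revenue is at most $8S+y'$ in the first outcome and $20S+y$ in the second. These sales are made before the outcome is known, and $y+y'\le S$. Hence $R\ge S/2$, so $\Gamma$ cannot be replaced by $W_0(x)$ in Theorem 1.

Now run $q$ disjoint copies of this network one after another, with $S=q^2$. The totals are independent, with $d=4q$, $\kappa=1$, $m=3q$, and $\ell_n=O(\log q)$. At any time, finished copies have no PI error, untouched copies have error at most 1 each, and the current copy has error at most $21S$. Thus $\Gamma+Bm=O(S)$, while $R\ge qS/2$. Up to logarithms, $\Lambda$ must grow at least linearly in $d$.

### 4.2 The Perturbation Cannot Simply Be Dropped

In the model of Section 3.1, take two legs of capacity $S$ and $T=12S$. There are three equally likely classes: a through fare of 10, a local fare of 6 on leg 1, and a local fare of 3 on leg 2. The PI error is bounded uniformly in capacity and horizon (Vera and Banerjee, 2021). Theorem 2 therefore gives regret $O(\log^2S)$.

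Suppose we omit $\xi$, and the solver returns an optimal dual with the smallest $\mu_1$. During the first $S-1$ periods, the through demand to come exceeds $S$ with probability $1-o(1)$. On that event, $\mu_1+\mu_2\ge10$.

At a state $(k,k)$, any excess of $\mu_1$ over 6 can be moved to $\mu_2$ without raising the dual objective. So the solver always returns $\mu_1\le6$, and it returns $\mu_1=0$ with positive probability. The average prices satisfy $\bar\mu_1<6$ and $\bar\mu_2\ge4-o(1)$. Of the two local classes, only the first is accepted.

At a state $(k-1,k)$, through traffic cannot fill leg 2. Complementary slackness then gives $\mu_2\le3$, and $\mu_2=0$ with positive probability. Now $\bar\mu_2<3$ and $\bar\mu_1\ge7-o(1)$, so only the second local class is accepted.

The control thus alternates between the two local classes. In expectation, it sells a number of fare-3 seats proportional to $S$. Valuing the legs at 6 and 4 shows that its revenue is at most $10S$ minus that number. The expected PI revenue is $10S-o(S)$, so the regret is linear in $S$.

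The states $(k,k)$ violate the rank condition that Talluri and van Ryzin (1999) use to obtain differentiability. The example shows that a control can keep returning to such states.

## 5. CONCLUSIONS

Talluri and van Ryzin (1999) found that RLP did well with fairly even booking curves and was less reliable when low fares booked first. They suggested that the accuracy of the PI approximation might explain the difference. For the perturbed, fully re-solved method, Theorem 1 shows that this accuracy does determine the regret, up to the stated factors and additive terms. With Poisson demand and comparable booking curves, the factor depends only on how close the curves are and on the demand per leg.

We have not optimized the constants or tested the perturbation numerically, and the guarantee says little when the PI error is itself large. We do not know how many logarithms are needed, whether $d^2$ can be reduced to $d$, or whether the factor $n$ is necessary for correlated totals. It would also be useful to know how much of the guarantee survives when prices are recomputed only overnight.
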